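# Sparse Forward Passes from Sparse Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elibol, Lei and Jordan (2020) lower the cost of variance reduction by computing only a few partial derivatives per step. They detect sparsity with an entropy, and their savings rely on a forward pass that touches only a few parameters. We ask how much of the second property follows from the first. Let $f$ be a continuously differentiable loss on $[0,1]^d$ with $\|\nabla f\|_1\le1$, and count the parameters that must be read to evaluate $f$ within $\epsilon$ at every point. If the gradient has entropy at most $H$ everywhere, the worst-case answer is $2^{\Theta(H/\epsilon)}$, with or without randomization. If the top-$k$ operator discards $\ell_1$ mass at most $\tau$, then $(2k)^{O(\log(1/\epsilon))}$ reads give error $10\tau+\epsilon$, and an error of order $\tau$ is unavoidable. If the discarded mass decays as a power of $k$, then $2^{O(\log^2(1/\epsilon))}$ adaptive reads suffice, whereas a fixed set of parameters may need size exponential in a power of $1/\epsilon$. No upper bound depends on $d$ or on a smoothness constant.

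## 1 Introduction

A model is trained by minimizing a loss
$$f(x)=\frac1n\sum_{i=1}^nf_i(x)$$
over $d$ parameters. Elibol et al. (2020) observe that a few coordinates often carry most of the gradient. Their random-top-$k$ operator keeps $k$ coordinates and is charged $k/d$ of the cost of a gradient. To realize this cost, they propose a forward pass that involves only the selected parameters. As evidence of sparsity, they report the entropy of a normalized running average of absolute gradient estimates.

These are two different kinds of sparsity. One says that few partial derivatives are large. The other says that the loss can be computed from few parameters. This paper asks: *given the entropy of the gradient, or the mass that the top-$k$ operator discards, how many parameters must a forward pass read?* The function $f$ below may be the whole loss or a single term.

There are three obstacles. First, the gradient is local information, and a parameter with zero derivative may matter a great deal after a finite move. Second, natural weakenings of the hypothesis give nothing. The function $\max_jx_j$ has a $1$-sparse gradient almost everywhere, and softmax has a gradient of unit $\ell_1$ norm everywhere, yet both require $\Omega(d)$ reads. Third, the important coordinates change with $x$, so that a set fixed in advance may have to be exponentially large.

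We prove that $2^{\Theta(H/\epsilon)}$ reads are necessary and sufficient under an entropy bound $H$. Under a top-$k$ bound we reach the optimal order of error with a number of reads that is polynomial in $k$ at each fixed accuracy. Under power-law decay we need only quasi-polynomially many reads in $1/\epsilon$. The main tool concerns many perturbations with disjoint supports, each of which raises $f$. We show that their radius can be halved, with almost no loss in their effect, while their number drops by a factor of only $O(k^2)$. Repeating this would eventually contradict the Lipschitz bound, so there cannot be many such perturbations.

The closest earlier work is in the analysis of Boolean functions. Huang (2019) proved the sensitivity conjecture: a Boolean function with few sensitive coordinates at every point has a shallow decision tree. Ivanisvili, Vershynin and Xie (2024) showed that this fails completely for real-valued functions on the hypercube when sensitivity is measured in $\ell_1$, even if approximation is allowed. Our theorems are positive real-valued statements on the solid cube, under a bound on the $\ell_1$ tail. Austin (2016), following Friedgut (1998), showed that $\|\nabla f\|_1\le1$ makes $f$ close *on average* to a function of boundedly many fixed coordinates. He also noted that the maximum rules out a uniform version. Our bounds hold at every point, and Theorem 2 shows that approximation by a fixed set of coordinates cannot match them. Hájek (1998) obtained related qualitative results from a uniform modulus of continuity of the derivative, which we do not assume. Szegedy (2026) characterizes the functions that can be evaluated from boundedly many non-adaptively sampled coordinates. Hazimeh et al. (2020) design particular models in which both passes are sparse.

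Section 2 defines the model and presents the halving procedure. Section 3 states the complexity bounds, and Section 4 gives the examples behind the lower bounds. Proofs are in Appendices A and B.

## 2 Forward Passes with Few Reads

Throughout, $f:[0,1]^d\to\mathbb R$ is continuously differentiable up to the boundary. A *forward pass* knows $f$ but not $x$. It reads coordinates of $x$ one at a time, choosing each from the values seen so far, and outputs a number. It has error $\epsilon$ if the output is within $\epsilon$ of $f(x)$ for every $x$. Only reads are charged.

Let $\mathrm{top}_{-k}(g)$ be the vector $g$ with its $k$ largest entries in absolute value set to zero, with ties broken by index. For example, $\mathrm{top}_{-2}(1,-7,2,5)=(1,0,2,0)$. For $k\ge d$ the result is zero. Let $J_k(x)$ be the set of indices removed from $\nabla f(x)$, and put
$$\tau(k)=\sup_x\|\mathrm{top}_{-k}(\nabla f(x))\|_1 .$$

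A *star* of size $N$, radius $r$ and gap $\Delta$ consists of a center $x$ and tips $y^1,\dots,y^N$ in the cube such that

- the *blocks* $B_i=\{\ell:y^i_\ell\ne x_\ell\}$ are pairwise disjoint;
- $\|y^i-x\|_\infty\le r$ for all $i$;
- $f(y^i)-f(x)\ge\Delta$ for all $i$.

This is a real-valued form of block sensitivity (Nisan, 1991). At the center, a deterministic pass with error below $\Delta/2$ must read a coordinate in every block. The next lemma is the main step of the paper.

**Lemma 1.** *Let $k,N'\ge1$ be integers, $\tau>\tau(k)$ and $0<r\le1$. If $f$ has a star of size $66k^2N'$, radius $r$ and gap $\Delta$, then it has a star of size $N'$, radius $r/2$ and gap $\Delta-4\tau r$.*

The new star is produced by the following procedure.

**Algorithm 1: Halving a star.**

*Input:* a star $(x;y^1,\dots,y^N)$, a sparsity level $k$ and a large integer $M$.

1. Set $U=\bigcup_iB_i$ and $v=\frac1{2M}\sum_i(y^i-x)$. Start counters $t_\ell=0$ for $\ell\in U$ and $t^i_\ell=0$ for $\ell\in U\setminus B_i$. At any time, the current center and tips are
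$$\bar x=x+\sum_{\ell\in U}t_\ell v_\ell e_\ell,\qquad \bar y^i=y^i+\sum_{\ell\in U\setminus B_i}t^i_\ell v_\ell e_\ell .$$
2. Repeat the following round $2M$ times.
   - (a) Set $J^0=J_k(\bar x)$, and $J^i=J_k(\bar y^i)$ for each $i$.
   - (b) Tip $i$ *flags* $\ell\in U\setminus B_i$ if $\ell\in J^i$ or $t^i_\ell<t_\ell$.
   - (c) A coordinate $\ell\in U$ is *stalled* if $\ell\in J^0$ or more than $16k$ tips flag it.
   - (d) For each $\ell\in U$ that is not stalled, set $t_\ell:=\min(t_\ell+1,M)$.
   - (e) For each $i$ and each $\ell\in U\setminus(B_i\cup J^i)$, set $t^i_\ell:=\min(t^i_\ell+2,\,t_\ell)$.
3. Discard every tip $i$ for which some $\ell\in B_i$ has $t_\ell<M$.
4. Move each remaining tip toward $\bar x$ until the two differ in at most $2k$ coordinates (Lemma 3).

*Output:* $\bar x$ and a maximal family of remaining tips with disjoint blocks.

The center tries to move halfway along all blocks at once. Each tip keeps its own block fixed and follows the center elsewhere. No point ever moves one of its current top $k$ coordinates, so all the values of $f$ change little.

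If the points moved independently, all tips could be left behind at the same coordinate, and no two new blocks would be disjoint. Step (c) prevents this by making the center wait at a coordinate that many tips flag. A tip raises at most $2k$ flags per round on average, so the center waits at few coordinates. Moving along insensitive coordinates is an idea used by Kenyon and Kutin (2004) and Gopalan et al. (2016). Kenyon and Kutin pay a factor of the sensitivity for each unit of block size. The waiting rule lets us pay only once for each halving of the radius.

### 2.1 From Stars to a Forward Pass

A set $S$ is an *upper $\omega$-certificate* at $x$ if $f(y)\le f(x)+\omega$ whenever $y_S=x_S$. It is a *lower $\omega$-certificate* if $f(y)\ge f(x)-\omega$ for all such $y$. When there are no large stars, every point has small certificates of both kinds. They are used as follows.

**Algorithm 2: Sparse forward pass.**

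*Input:* a tolerance $\omega$ and a number of phases $w$. The *slice* is the set of points that agree with all coordinates read so far.

1. Repeat the following phase $w$ times.
   - (a) Let $\theta$ be the midpoint of the range of $f$ on the slice. Call a point *low* if $f<\theta-\omega$ there, and *high* if $f>\theta+\omega$.
   - (b) While the slice contains both a low and a high point, pick a low point in it. Read the input on a smallest upper $\omega$-certificate of that point.

*Output:* the midpoint of the range of $f$ on the slice.

Both steps adapt classical Boolean arguments. The passage from blocks to certificates follows Nisan (1991), and the loop in (b) follows Blum and Impagliazzo (1987).

## 3 Read Complexity Analysis

### 3.1 Notation and assumptions

Logarithms written $\log$ are in base $2$. We use three measures of cost:

- $Q_\epsilon(f)$ is the least worst-case number of reads of a deterministic pass with error $\epsilon$.
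- $R_\epsilon(f)$ is the same for randomized passes that are within $\epsilon$ with probability at least $2/3$ at each $x$.
- $F_\epsilon(f)$ is the same for deterministic passes that always read one fixed set.

Thus $R_\epsilon\le Q_\epsilon\le F_\epsilon$. We make one standing assumption.

**A1.** $f$ is continuously differentiable on $[0,1]^d$, and $\|\nabla f(x)\|_1\le1$ for all $x$.

The bound in A1 only fixes units. On a cube of side $\rho$ with $\|\nabla f\|_1\le G$, errors are measured in units of $\rho G$. We assume no quantitative modulus of continuity for $\nabla f$.

For $g\ne0$, let $\mathcal H(g)$ be the Shannon entropy, in bits, of the probability vector $|g|/\|g\|_1$, and let $\mathcal H(0)=0$. Elibol et al. apply this functional to their memory vector. We apply it to the gradient itself.

### 3.2 Guarantee under a top-$k$ bound

**Theorem 1.** *Under A1, for every integer $k\ge1$ and every $0<\epsilon\le1$,*
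$$Q_{10\tau(k)+\epsilon}(f)\le(9k)^{4\lceil\log(2/\epsilon)\rceil+2}.$$
*Conversely, for every $0<\gamma\le1$ and $d\ge2$, some $f$ satisfies A1, has $\tau(k)\le\gamma$ for all $k$, and has $R_{\gamma/4}(f)\ge d/3$.*

So the discarded mass is, up to a constant factor, the best error that can be guaranteed independently of $d$. When this mass decays with $k$, every accuracy is attainable.

**Theorem 2.** *Let $a>0$. Suppose A1 holds and $\tau(k)\le(k+1)^{-a}$ for all $k$. Then, for $0<\epsilon\le1$ and an absolute constant $C_0$,*
$$\log Q_\epsilon(f)\le C_0\,(1+1/a)\log^2(2/\epsilon).$$
*For every sufficiently small $\epsilon$, some $f$ satisfying the same hypotheses has*
$$\log F_\epsilon(f)\ge(9\epsilon)^{-1/(1+a)}-2 .$$

### 3.3 Guarantee under an entropy bound

**Theorem 3.** *Suppose A1 holds and $\mathcal H(\nabla f(x))\le H$ for all $x$. Then, for $0<\epsilon\le1$,*
$$Q_\epsilon(f)\le(8/\epsilon)^{15}\,2^{512H/\epsilon}.$$
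*For every $H\ge2$ and $0<\epsilon\le1/4$, some infinitely differentiable convex $f$ satisfying the same hypotheses has*
$$R_\epsilon(f)\ge\tfrac13\big\lfloor2^{(H-1)/(4\epsilon)}\big\rfloor .$$

Hence, for $H\ge2$ and $\epsilon\le1/24$, the worst case over all $d$ and $f$ is $2^{\Theta(H/\epsilon)}$. Randomization changes only the constant in the exponent. It is tempting to read $2^H$ as the number of parameters that matter. The theorem shows that the right number is this quantity raised to a power of order $1/\epsilon$.

The forward pass also locates the large partial derivatives, which is the task of the memory vector in Elibol et al.

**Corollary 1.** *Suppose $\nabla f$ is $L$-Lipschitz in the Euclidean norm, A1 holds, and $0<\epsilon\le L/16$. Let $S$ be the set read at $x$ by a deterministic pass with error $\epsilon$. Then*
$$\max_{j\notin S}|\partial_jf(x)|\le2\sqrt{L\epsilon},\qquad\sum_{j\notin S}|\partial_jf(x)|^2\le2\sqrt{L\epsilon}.$$

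## 4 Examples

### 4.1 Softmax

For $m\ge2$, let
$$s_m(x)=\frac1{2\ln m}\ln\Big(\frac1m\sum_{j=1}^mm^{2x_j}\Big).$$
Its gradient is a probability vector. It vanishes at the origin and exceeds $1/2$ at each $e_j$, so a forward pass has to search for a single nonzero coordinate.

The function $\gamma s_d$ gives the lower bound in Theorem 1. For Theorem 3 we use $(1-\gamma)x_0+\gamma s_m(x_1,\dots,x_m)$. The dominant coordinate $x_0$ keeps the entropy at most $1+\gamma\log m$, while the search is still needed at accuracy $\gamma/4$.

### 4.2 A Lookup Table

Let $\phi_0(t)=(1-2t)_+^2$ and $\phi_1(t)=(2t-1)_+^2$. With $b$ address parameters $x_j$ and $2^b$ table entries $z_u$, put
$$f(x,z)=c\sum_{u\in\{0,1\}^b}z_u\prod_{j=1}^b\phi_{u_j}(x_j).$$
This is a differentiable form of the classical address function. Its gradient has at most $b+1$ nonzero entries, but every table entry matters at some address. It gives the lower bound in Theorem 2.

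## 5 Conclusion

A loss with nearly sparse gradients has a sparse forward pass, provided that the pass may choose its reads adaptively. Under an entropy bound we have determined the logarithm of the number of reads up to a constant factor. Under power-law decay a gap remains. Theorem 2 gives $2^{O(\log^2(1/\epsilon))}$, while the example $m^{-a}s_m$ gives only a lower bound of order $\epsilon^{-1/a}$. We do not know whether polynomially many reads suffice.

The results concern information, and do not give a fast implementation. We do not bound the time needed to find certificates, and the constants are large. The hypotheses must hold on a whole cube, whereas the measurements of Elibol et al. are taken along a training trajectory. Continuity of the gradient cannot be dropped, as the maximum shows, so the theorems do not apply directly to ReLU networks.

## References

- T. Austin. On the failure of concentration for the $\ell_\infty$-ball. *Israel Journal of Mathematics*, 2016. arXiv:1309.3315.
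- M. Blum and R. Impagliazzo. Generic oracles and oracle classes. *FOCS*, 1987.
- M. Elibol, L. Lei and M. I. Jordan. Variance reduction with sparse gradients. *ICLR*, 2020. arXiv:2001.09623.
- E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.
- P. Gopalan, R. Servedio, A. Tal and A. Wigderson. Degree and sensitivity: tails of two distributions. arXiv:1604.07432, 2016.
- P. Hájek. Smooth functions on $c_0$. *Israel Journal of Mathematics*, 1998.
- H. Hazimeh, N. Ponomareva, P. Mol, Z. Tan and R. Mazumder. The tree ensemble layer: differentiability meets conditional computation. *ICML*, 2020. arXiv:2002.07772.
- H. Huang. Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Annals of Mathematics*, 2019.
- P. Ivanisvili, R. Vershynin and X. Xie. Jackson's inequality on the hypercube. arXiv:2410.19949, 2024.
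- C. Kenyon and S. Kutin. Sensitivity, block sensitivity, and $\ell$-block sensitivity of Boolean functions. *Information and Computation*, 2004.
- N. Nisan. CREW PRAMs and decision trees. *SIAM Journal on Computing*, 1991.
- B. Szegedy. Holographic functions and neural networks. arXiv:2605.22666, 2026.

## A Technical Proofs

### A.1 Preparatory results

**Lemma 2.** *Let $\tau>\tau(k)$. There is $\delta>0$ such that*
$$|f(p+u)-f(p)|\le\tau\|u\|_\infty$$
*whenever $p$ and $p+u$ lie in the cube, $\|u\|_\infty\le\delta$, and $u$ vanishes on $J_k(p)$.*

*Proof.* By uniform continuity, choose $\delta$ so that $\|\nabla f(p')-\nabla f(p)\|_1\le\tau-\tau(k)$ whenever $\|p'-p\|_\infty\le\delta$. Write
$$f(p+u)-f(p)=\langle\nabla f(p),u\rangle+\int_0^1\langle\nabla f(p+su)-\nabla f(p),u\rangle\,ds .$$
In absolute value, the first term is at most $\tau(k)\|u\|_\infty$ and the second is at most $(\tau-\tau(k))\|u\|_\infty$. ∎

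The number $\delta$ may depend on $f$ and $d$. It only determines the resolution $M$, which cancels from every bound.

**Lemma 3.** *Let $k\ge1$ and $\tau>\tau(k)$, and let $x,y$ lie in the cube with $\|y-x\|_\infty\le r\le1$. There is a point $y'$ such that each $y'_\ell$ lies between $x_\ell$ and $y_\ell$, the points $y'$ and $x$ differ in at most $2k$ coordinates, and $|f(y')-f(y)|\le2\tau r$.*

*Proof.* Take an integer $M\ge1/\delta$. Start at $p=y$ and perform $2M$ rounds. In a round, simultaneously add $(x_\ell-y_\ell)/M$ to every coordinate $\ell\notin J_k(p)$ that has not yet reached $x_\ell$. Let $y'$ be the final point.

By Lemma 2, each round changes $f$ by at most $\tau r/M$. A coordinate that has not reached $x_\ell$ belonged to $J_k(p)$ in more than $M$ rounds. The sets $J_k(p)$ have total size at most $2kM$, so there are at most $2k$ such coordinates. ∎

**Lemma 4.** *Assume A1. Suppose every point has an upper and a lower $\omega$-certificate, each of size at most $C$. Then Algorithm 2 makes at most $wC^2$ reads and has error at most $\omega+2^{-w-1}$.*

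*Proof.* Suppose the loop in some phase runs $C+1$ times. Let $z$ be a high point in the slice at the start of iteration $C+1$, and let $T$ be a lower certificate at $z$ with $|T|\le C$. The point $z$ also lies in every earlier slice.

Consider any of these iterations, with low point $u$ and upper certificate $S$. There is $\ell\in S\cap T$ with $u_\ell\ne z_\ell$. Otherwise some point would agree with $u$ on $S$ and with $z$ on $T$, and its value would be both below and above $\theta$. Since $u$ and $z$ lie in the same slice, $\ell$ was unread before this iteration, and it is read during it. So $T$ contains $C+1$ distinct coordinates, a contradiction. Each phase therefore makes at most $C^2$ reads.

After a phase, the slice has no low point or no high point. If the range of $f$ on the slice had length $\lambda$, it now has length at most $\lambda/2+\omega$. Initially $\lambda\le1$ by A1. After $w$ phases $\lambda\le2^{-w}+2\omega$, and the midpoint is within $\lambda/2$ of the true value. ∎

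### A.2 Analysis of a single halving

**Proof of Lemma 1.** Let $N=66k^2N'$. Run Algorithm 1 with $M\ge1/\delta$, where $\delta$ comes from Lemma 2. The counters always satisfy $0\le t^i_\ell\le t_\ell\le M$. Since the blocks are disjoint, $v_\ell=(y^i_\ell-x_\ell)/(2M)$ for $\ell\in B_i$. Hence $\|v\|_\infty\le r/(2M)$, and all current points stay in the cube. Say that tip $i$ *lags* at $\ell\in U\setminus B_i$ if $t^i_\ell<t_\ell$.

*Step 1: the values change little.* In a round, the center moves by at most $r/(2M)$ in $\ell_\infty$, and does not move on $J^0$. Tip $i$ moves by at most $r/M$, and does not move on $J^i$. By Lemma 2, over $2M$ rounds the value at the center changes by at most $\tau r$, and the value at each tip by at most $2\tau r$. At the end of the loop,
$$f(\bar y^i)-f(\bar x)\ge\Delta-3\tau r.\tag{1}$$

*Step 2: after each round, at most $16k$ tips lag at any given coordinate.* Initially no tip lags. Fix a coordinate $\ell$ and a round. If $\ell$ is stalled, then $t_\ell$ does not change, so no new tip starts to lag there.

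If $\ell$ is not stalled, at most $16k$ tips flag it. A tip $i$ with $\ell\notin B_i$ that does not flag $\ell$ starts the round with $t^i_\ell=t_\ell$ and $\ell\notin J^i$. Step (e) then restores equality. So only tips that flagged $\ell$ can lag after the round.

*Step 3: each tip raises at most $4kM$ flags in total.* Fix $i$ and $\ell\in U\setminus B_i$, and follow the nonnegative integer $t_\ell-t^i_\ell$, which starts at zero. There are three kinds of rounds.

- If $\ell\in J^i$, the integer rises by at most one.
- If $\ell\notin J^i$ and tip $i$ flags $\ell$, the integer is positive. It falls by at least one, because $t_\ell$ gains at most one while $t^i_\ell$ gains two or catches up.
- If tip $i$ does not flag $\ell$, the integer is zero and stays zero.

There are thus no more rounds of the second kind than of the first. So tip $i$ flags $\ell$ at most twice as often as $\ell\in J^i$. Summing over $\ell$ gives at most $2\cdot k\cdot2M$ flags.

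*Step 4: at least half of the tips are kept.* Count the pairs of a coordinate and a round in which that coordinate is stalled. The sets $J^0$ account for at most $2kM$ pairs. By Step 3, flags account for at most $4kMN/(16k)=MN/4$ pairs.

A coordinate that ends with $t_\ell<M$ was stalled in more than $M$ rounds. The number of such coordinates is therefore at most $2k+N/4\le N/2$. Each lies in only one of the original blocks, so at least $N/2=33k^2N'$ tips are kept.

*Step 5: the radius is halved.* Let tip $i$ be kept. For $\ell\in B_i$ we have $t_\ell=M$, so $\bar x_\ell$ is the midpoint of $x_\ell$ and $y^i_\ell=\bar y^i_\ell$. For $\ell\in U\setminus B_i$ we have $|\bar y^i_\ell-\bar x_\ell|\le M|v_\ell|\le r/2$. Outside $U$ the two points agree. Hence $\|\bar y^i-\bar x\|_\infty\le r/2$.

Moreover, $\bar y^i_\ell\ne\bar x_\ell$ only if $\ell\in B_i$ or tip $i$ lags at $\ell$. By Step 2, at most $16k+1$ tips differ from the center at any given coordinate.

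*Step 6: extracting a star.* Apply Lemma 3, with radius $r/2$, to $\bar x$ and each kept tip. By (1), each resulting tip has gap at least $\Delta-4\tau r$, and it is still within $r/2$ of $\bar x$. Its block has size at most $2k$ and is contained in the support of $\bar y^i-\bar x$. By Step 5, each block meets at most $2k\cdot16k=32k^2$ others. A maximal family with disjoint blocks therefore has at least
$$\frac{33k^2N'}{32k^2+1}\ge N'$$
members. ∎

We now iterate Lemma 1, allowing a different sparsity level at each scale.

**Theorem 4.** *Assume A1, and let $w,k_0,\dots,k_{w-1}$ be positive integers. There is a deterministic pass with error at most*
$$2\tau(k_0)+4\sum_{s=0}^{w-1}2^{-s}\tau(k_s)+2^{1-w}$$
*that makes at most $4wk_0^2\prod_{s=0}^{w-1}(66k_s^2)^2$ reads.*

*Proof.* Put
$$\tau_s=\tau(k_s)+\frac{2^{-w}}{20},\qquad N=\prod_{s=0}^{w-1}66k_s^2,\qquad\Gamma=4\sum_{s=0}^{w-1}2^{-s}\tau_s+2^{-w}.$$
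There is no star of size $N$, radius $1$ and gap greater than $\Gamma$. Otherwise, $w$ applications of Lemma 1 would give two points at $\ell_\infty$ distance at most $2^{-w}$ whose values differ by more than $2^{-w}$. This contradicts A1.

Let $\omega=\Gamma+2\tau_0$ and fix $x$. We build an upper $\omega$-certificate, starting from $S=\emptyset$. If $S$ is not yet a certificate, there is $y$ with $y_S=x_S$ and $f(y)>f(x)+\omega$. Lemma 3 gives $y'$ with $f(y')>f(x)+\Gamma$ that differs from $x$ in at most $2k_0$ coordinates, none of them in $S$. Add these coordinates to $S$ and repeat.

If this happened $N$ times, the points $y'$ would form a star of the kind just excluded. So the process ends with $|S|\le2k_0N$. The same argument for $-f$ gives lower certificates.

Apply Lemma 4 with $C=2k_0N$. The number of reads is as claimed, and the error is at most
$$2\tau_0+4\sum_{s=0}^{w-1}2^{-s}\tau_s+\tfrac32\,2^{-w}.$$
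The coefficients of the $\tau_s$ sum to at most $10$, so the terms $2^{-w}/20$ contribute at most $\frac12 2^{-w}$. ∎

### A.3 Complexity analysis

**Proof of the upper bound in Theorem 1.** In Theorem 4 take $k_s=k$ for all $s$, and $w=\lceil\log(2/\epsilon)\rceil$. The error is at most $10\tau(k)+\epsilon$. Since $4w\le81(81/66)^{2w}$, the number of reads is at most
$$4wk^2(66k^2)^{2w}\le(9k)^{4w+2}.\qquad∎$$

**Proof of the upper bound in Theorem 2.** Take $k=\lfloor(20/\epsilon)^{1/a}\rfloor\ge1$, so that $\tau(k)\le\epsilon/20$. Theorem 1, with $\epsilon/2$ in place of $\epsilon$, gives
$$\log Q_\epsilon(f)\le\big(4\lceil\log(4/\epsilon)\rceil+2\big)\Big(\log9+\frac1a\log\frac{20}\epsilon\Big).\qquad∎$$

**Proof of the upper bound in Theorem 3.** Let $\pi_1\ge\pi_2\ge\cdots$ be a probability vector with entropy at most $H$. For $j>k$ we have $\pi_j\le1/(k+1)$, so $H\ge\log(k+1)\sum_{j>k}\pi_j$. Together with A1 this gives, for $k\ge1$,
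$$\tau(k)\le\frac H{\log(k+1)}.\tag{2}$$

At smaller radii we can afford to discard more mass. Take
$$\eta=\frac\epsilon{32},\qquad w=\lceil\log(4/\epsilon)\rceil,\qquad k_s=\big\lfloor2^{\,2^{-s/2}H/\eta}\big\rfloor .$$
By (2), $\tau(k_s)\le2^{s/2}\eta$. Since $\sum_{s\ge0}2^{-s/2}<7/2$, the error in Theorem 4 is at most $2\eta+14\eta+\epsilon/2=\epsilon$. The logarithm of the number of reads is at most
$$\log(4w)+2w\log66+2\log k_0+4\sum_{s=0}^{w-1}\log k_s\le15w+\frac{16H}\eta .$$
Finally, $2^w\le8/\epsilon$ and $16/\eta=512/\epsilon$. ∎

**Proof of Corollary 1.** Let $j\notin S$ and $h=2\sqrt{\epsilon/L}\le1/2$. One of the points $x\pm he_j$ lies in the cube. The pass gives the same output there as at $x$, so the two values of $f$ differ by at most $2\epsilon$. Smoothness gives $h|\partial_jf(x)|-Lh^2/2\le2\epsilon$, which is the first bound. The second follows because $\|\nabla f(x)\|_1\le1$. ∎

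## B Examples

**Lemma 5.** *If $f(e_j)-f(0)>2\epsilon$ for $m$ distinct coordinates $j$, then $R_\epsilon(f)\ge m/3$.*

*Proof.* Consider a randomized pass with at most $q$ reads. On input $0$, one of these coordinates, say $j$, is read with probability at most $q/m$. With the same random choices, the runs on $0$ and $e_j$ coincide unless $j$ is read. The output is within $\epsilon$ of $f(0)$ with probability at least $2/3$ on input $0$, and with probability at most $1/3$ on input $e_j$. Hence $q/m\ge1/3$. ∎

### B.1 Softmax

The partial derivatives of $s_m$ are $m^{2x_j}/\sum_lm^{2x_l}$. They are positive and sum to one. Also,
$$s_m(0)=0,\qquad s_m(e_j)=\frac1{2\ln m}\ln\frac{m^2+m-1}m>\frac12 .$$

**Proof of the lower bound in Theorem 1.** For $f=\gamma s_d$ we have $\tau(k)\le\sup_x\|\nabla f(x)\|_1=\gamma$. Lemma 5 applies with $\epsilon=\gamma/4$ and $m=d$. ∎

**Proof of the lower bound in Theorem 3.** Let $\gamma=4\epsilon$ and $m=\lfloor2^{(H-1)/\gamma}\rfloor\ge2$. The function
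$$f=(1-\gamma)x_0+\gamma s_m(x_1,\dots,x_m)$$
is convex and infinitely differentiable, and its gradient is a probability vector. By the chain rule for entropy,
$$\mathcal H(\nabla f)\le1+\gamma\log m\le H.$$
Since $f(e_j)-f(0)>\gamma/2=2\epsilon$ for $1\le j\le m$, Lemma 5 applies. ∎

### B.2 A Lookup Table

**Proof of the lower bound in Theorem 2.** Take the function of Section 4.2 with
$$b=\big\lfloor(9\epsilon)^{-1/(1+a)}\big\rfloor-1,\qquad c=\tfrac14(b+1)^{-1-a},$$
where $\epsilon$ is small enough that $b\ge1$. It is continuously differentiable.

If some $x_j=1/2$, the gradient vanishes. Otherwise, all terms but one vanish in a neighborhood of the point. In that case at most $b+1$ partial derivatives are nonzero, and each is at most $4c$ in absolute value. So $\|\nabla f\|_1\le(b+1)^{-a}\le1$. It follows that $\tau(k)\le(k+1)^{-a}$ for $k\le b$, while $\tau(k)=0$ for $k>b$.

At the address $x=u$ we have $f=cz_u$. A pass that never reads $z_u$ therefore has error at least $c/2\ge9\epsilon/8>\epsilon$. Hence $F_\epsilon(f)\ge2^b$, and $b\ge(9\epsilon)^{-1/(1+a)}-2$. ∎
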